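# Minimax-Optimal Spectral Radius Estimation and Stabilizability Test from Multiple Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral radius of the state matrix decides whether a linear system is stable and limits the packet loss that a networked control system (NCS) can tolerate. Existing finite-sample bounds for estimating it grow with the norm of the state matrix and are limited by the least excited mode. We determine the optimal accuracy, up to universal constants, for an $n$-dimensional system observed along $N\gtrsim n$ noisy trajectories with horizon $T$. Least squares attains it, with no assumption on the norm or the Jordan structure of the state matrix. If $T\ge 2n-1$, the minimax error over all state matrices has order $(NT)^{-1/(2n)}$. Over those with spectral radius at least $r\ge1$, it has order $(r-1+n/T)\,r^{1-(T+1)/n}N^{-1/(2n)}$. If $T\le 2n-2$, it is infinite. We also obtain matching conditions on $N$ and $T$ for testing the stabilizability condition of an NCS over a lossy channel.

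## I. Introduction

Many properties of a control system have to be assessed from finitely many noisy measurements. One example is stabilizability over a lossy channel, which requires the packet reception rate to exceed a threshold set by the spectral radius $\rho(A)$ of the state matrix [2]. The work [3] tests this condition from channel samples when the plant is known.

Xu, Guo and Ferrari-Trecate [1] allow the plant to be unknown. They combine a least-squares bound $\|\hat A-A\|\le\varepsilon$ of the type in [4] with Elsner's inequality [5], and obtain
$$|\rho(A)-\rho(\hat A)|\le(2\|A\|+\varepsilon)^{1-1/n}\varepsilon^{1/n}.\tag{1}$$
For $N$ trajectories, $\varepsilon$ is proportional to $(N\lambda_{\min}(\Sigma))^{-1/2}$, where $\Sigma$ is a finite-horizon Gramian. Later identification bounds that use whole trajectories [6], [7] can be inserted into (1) to gain a factor $T^{-1/(2n)}$. The result still grows with $\|A\|$, and one stable mode is enough to rule out faster decay in $T$.

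Several other results are related. An upper bound of order $N^{-1/(2n)}$ for the poles of partially observed systems appears in [8]. The work [9] locates sampled eigenvalues through a pseudospectrum adapted to the sampling error. For scalar systems, the stable, marginal and unstable rates are given in [10]. To our knowledge, the optimal accuracy for $\rho(A)$ as a function of $N$, $T$ and the radius has not been published for $n\ge2$.

This paper determines that accuracy in the multi-trajectory model of [1]. For $T\ge n$, our bound does not involve $\|A\|$, and it decays exponentially in $T$ whenever $\rho(A)>1$. We prove a matching lower bound at every radius. For $T<n$, we reduce the exponent of $\|A\|$ at bounded radius from $1-1/n$ to the optimal $1-T/n$. Finally, testing stabilizability with a small margin $\mu$ takes order $\mu^{-2n}$ trajectories at a fixed horizon, but only a horizon of order $n\log(1/\mu)$ with a fixed number of trajectories.

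The main tool is a sharp perturbation inequality in a Gramian-weighted norm. Its proof borrows two classical devices from spectral variation theory [5], [11, Ch. VIII]: evaluating a characteristic polynomial at a perturbed eigenvalue, and following the segment between two matrices. It also uses annihilating filters, as in Prony's method. For contractions, improved perturbation bounds near the unit circle were found in [12]. The Cayley–Hamilton theorem is used in [13] to obtain norm-free guarantees for a different problem, robust stabilization.

Section II states the problem. Section III treats estimation and Section IV treats the stabilizability test. Examples and conclusions follow in Sections V and VI.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\top$ and $*$ denote the transpose and the conjugate transpose, while an exponent $T$ is a power. The vectors $e_1,\dots,e_n$ form the standard basis, and $J$ is the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. We write $r_+=\max\{1,r\}$. The letter $C$ denotes a universal constant that may change from line to line, and $\asymp$ means equality up to universal constant factors.

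## II. Problem Formulation

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\tag{2}$$
with unknown $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times p}$. The inputs $u_t\sim\mathcal N(0,\sigma_u^2I)$ and noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ are mutually independent, with $\sigma_u,\sigma_w>0$. As in [1], each of $N$ independent experiments records $u_0,\dots,u_T$ and $x_0,\dots,x_{T+1}$, where $T\ge1$. Set
$$W=\sigma_w^2I+\sigma_u^2BB^\top,\qquad s^2=\lambda_{\min}(W),\qquad \bar s^2=\lambda_{\max}(W).$$
Then $s\ge\sigma_w$, with equality if $p<n$. The first task is to estimate $\rho(A)$.

In the networked setting, packets arrive independently with unknown probability $q\in(0,1)$. A necessary condition for mean square stabilizability is [2]
$$1-q<\rho(A)^{-2},\tag{3}$$
where $0^{-2}=\infty$. The second task is to decide (3) from the trajectories and from $N_q$ i.i.d. Bernoulli$(q)$ channel samples $\gamma_k$, which are independent of the trajectories.

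## III. Optimal Finite-Sample Spectral Radius Estimation

We analyze the first algorithm of [1], applied to all recorded transitions.

**Algorithm 1: Spectral radius estimation**

1. Compute $(\hat A,\hat B)=\arg\min_{A,B}\sum_{i=1}^N\sum_{t=0}^T\|x^{(i)}_{t+1}-Ax_t^{(i)}-Bu_t^{(i)}\|^2$.
2. Return $\rho(\hat A)$.

### A. Estimation Error Bounds

For real $n\times n$ matrices $F$ and $F'$, define
$$\Gamma(F)=\sum_{j=0}^{T-1}(T-j)F^j(F^j)^\top,\qquad D(F,F')=\|(F'-F)\Gamma(F)^{1/2}\|.$$
Since $\Gamma(F)\succeq I$, we have $\|F'-F\|\le D(F,F')$. For $\delta\in(0,1)$, set
$$h=(2n+p)\log9+\log\frac4\delta,\qquad \eta_N=\frac{4\sigma_w}{s}\sqrt{\frac hN}.$$

The first lemma is a high-probability, spectral-norm form of the many-trajectory bound in [6]. Its proof uses standard arguments.

**Lemma 1.** If $N\ge400h$, then with probability at least $1-\delta$ the least-squares solution is unique and $D(A,\hat A)\le\eta_N\le1/5$.

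*Proof.* Let $\phi_t=[x_t^\top\ u_t^\top]^\top$ and $\Lambda=\sum_{t=0}^T\mathbb E\phi_t\phi_t^\top$. This matrix is positive definite and block diagonal. Its first block is
$$\sum_{j<T}(T-j)A^jW(A^j)^\top\succeq s^2\Gamma(A).$$
Put $y_t=\Lambda^{-1/2}\phi_t$, $S=\sum y_ty_t^\top$ and $Z=\sum w_ty_t^\top$, with sums over all times and experiments. When $S$ is invertible, $[\hat A-A\ \ \hat B-B]\Lambda^{1/2}=ZS^{-1}$.

The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a matrix is at most twice the maximum of its bilinear form over such nets. For a symmetric matrix, the modulus of the quadratic form suffices [14, Ch. 4].

For a unit vector $b$, each experiment contributes to $b^\top Sb$ a nonnegative Gaussian quadratic form with mean one. Hence $b^\top Sb-N$ is distributed as $\sum_k\omega_k(\xi_k^2-1)$, with independent standard normal $\xi_k$, $0\le\omega_k\le1$ and $\sum_k\omega_k^2\le N$. By [15, Lemma 1], such a sum exceeds $2\sqrt{Nh}+2h$ in modulus with probability at most $2e^{-h}$. A union bound gives, with probability at least $1-\delta/2$,
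$$\|S-NI\|\le4\sqrt{Nh}+4h\le0.21N.$$

For unit vectors $a,b$ and real $\theta$, successive conditioning shows that
$$\mathbb E\exp\big(\theta a^\top Zb-\theta^2\sigma_w^2\,b^\top Sb/2\big)=1.$$
Markov's inequality, optimized over $\theta$, yields
$$\Pr\big(a^\top Zb>\sigma_w\sqrt{2.42Nh},\ \ b^\top Sb\le1.21N\big)\le e^{-h}.$$
Take a union bound over $9^{2n+p}$ pairs. With probability at least $1-\delta$,
$$\|ZS^{-1}\|\le\frac{2\sigma_w\sqrt{2.42Nh}}{0.79N}\le s\eta_N.$$
Restricting to the first block proves the claim. ∎

The weight in $D(F,F')$ depends only on $F$. Even so, $D$ is nearly symmetric when it is small.

**Lemma 2.** If $D(F,F')\le\eta<1$, then $D(F',F)\le\eta/(1-\eta)$.

*Proof.* Let $\Delta=F'-F$. For a row vector $y$, write $|y|_F^2=\sum_{j<T}(T-j)\|yF^j\|^2$. The hypothesis says that $|y\Delta|_F\le\eta\|y\|$ for all $y$. We have
$$yF'^j=yF^j+\sum_{i<j}(yF'^i\Delta)F^{j-1-i}.$$
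If $j=i+1+k$, then $T-j\le(T-i)(T-k)/T$. The triangle and Cauchy–Schwarz inequalities therefore give
$$|y|_{F'}\le|y|_F+\eta\sum_{i<T}\sqrt{\frac{T-i}{T}}\,\|yF'^i\|\le|y|_F+\eta|y|_{F'}.$$
Thus $|y|_{F'}\le|y|_F/(1-\eta)$. Now replace $y$ by $y\Delta$. ∎

For $T\ge n$, set $\alpha=n/T\le1$ and $\ell(r)=|1-r|+\alpha$. The rate function of the problem is
$$f(r,\eta)=\ell(r)\,\eta^{1/n}\times\begin{cases}\big(\alpha/\ell(r)\big)^{1/(2n)},&0\le r\le1,\\[2pt] r^{1-(T+1)/n},&r\ge1.\end{cases}\tag{4}$$
Since $(1+\alpha)^{1/\alpha}\le e$,
$$\ell(r)\eta^{1/n}\le e\,f(r,\eta)\qquad\text{for }1\le r\le1+\alpha.\tag{5}$$

The next lemma takes the place of Elsner's inequality.

**Lemma 3.** Let $T\ge n$, $D(F,F')\le\eta\le1/4$ and $\rho(F)\le r<R=\rho(F')$. Then $R-r\le Cf(r,\eta)$. If $R\ge1$, then also $R-r\le Cf(R,\eta)$.

*Proof.* Write $\ell=\ell(r)$.

*Step 1: reduction to a scalar sequence.* Choose a unit vector $v$ with $v^*F'=zv^*$ and $|z|=R$. Define
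$$b_j=v^*F^jv,\qquad d_j=zb_j-b_{j+1}=v^*(F'-F)F^jv.$$
Then $b_0=1$ and
$$\sum_{j<T}(T-j)|d_j|^2\le\eta^2.\tag{6}$$
Telescoping gives
$$b_jz^{-j}-b_Kz^{-K}=\sum_{i=j}^{K-1}z^{-i-1}d_i\qquad(0\le j\le K).\tag{7}$$

Fix integers $m\ge1$ and $k\ge0$, and let $\chi(\lambda)=\sum_i\chi_i\lambda^i$ be the characteristic polynomial of $F^m$. Its roots have modulus at most $r^m$. Hence $|\chi_i|\le\binom nir^{m(n-i)}$ and $|\chi(z^m)|\ge(R^m-r^m)^n$. The Cayley–Hamilton theorem gives $\sum_i\chi_ib_{k+im}=0$. Subtracting this from $cz^k\chi(z^m)$, we obtain for every $c\in\mathbb C$
$$|c|R^k(R^m-r^m)^n\le\sum_{i=0}^n\binom nir^{m(n-i)}\,|b_{k+im}-cz^{k+im}|.\tag{8}$$
The weights on the right sum to $(1+r^m)^n$. This step does not use $T\ge n$.

*Step 2: the case $R\le1+\alpha$.* Take $m=\lceil1/(4\ell)\rceil$. Either $m=1$ or $m\le1/(2\ell)\le T/(2n)$. In both cases,
$$(1+\alpha)^m\le2,\qquad r^{m-1}\ge\tfrac12,\qquad \sum_{i<mn}\frac1{T-i}\le2mn\alpha.$$
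For $m=1$, the last bound uses $T-n+1\ge T/n$.

By (6) and (7), $|b_j-z^j|\le2^n\eta\sqrt{2mn\alpha}$ for $j\le mn$. Also $R^m-r^m\ge m(R-r)/2$ and $1+r^m\le3$. Applying (8) with $c=1$ and $k=0$ gives
$$R-r\le\frac{12}{m}\big(\eta\sqrt{2mn\alpha}\big)^{1/n}\le53\,\ell\,\eta^{1/n}(\alpha/\ell)^{1/(2n)}.\tag{9}$$
The second inequality uses $m\ge1/(4\ell)$ and $(n/2)^{1/(2n)}\le1.1$.

*Step 3: the case $R>1+\alpha$.* Now take $m=\lceil1/(4(R-1))\rceil$. Again $m=1$ or $m\le T/(2n)$, so $K=T+1-m$ satisfies $K\ge mn$. Moreover,
$$R^{m-1}\le e^{1/4}<1.3,\qquad m(R-1)\ge R/5.$$
The second bound follows from $m(R-1)\ge1/4$ if $R\le5/4$, and from $m\ge1$ otherwise.

Let $c=b_Kz^{-K}$. Since $T-i\ge m$ for $i<K$, (6) and (7) give
$$|b_j-cz^j|\le\frac{\eta}{\sqrt{m(R^2-1)}}\le\frac{\sqrt5\,\eta}{R}\qquad(0\le j\le K).$$
Taking $j=0$ shows that $|c|\ge0.44$. Apply (8) with $k=K-mn$ and with $r_+$ in place of $r$. Using $1+r_+^m\le2.3r_+$ and $R^{K+1}\ge R^{T+1}/1.3$, we get
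$$1-(r_+/R)^m\le2.3\,r_+\big(6.61\,\eta R^{-T-1}\big)^{1/n}.$$
The left side is at least $m(1-r_+/R)R^{1-m}\ge(R-r_+)/(6.5(R-1))$. Therefore
$$R-r_+\le100\,(R-1)\,r_+\big(\eta R^{-T-1}\big)^{1/n}.\tag{10}$$

*Step 4: the first claim.* Suppose first that $R-r\le\ell$. If $R\le1+\alpha$, then (9) and (5) give $R-r\le200f(r,\eta)$. If $R>1+\alpha$, then $r>1$ and $R-1\le2\ell$, so (10) gives the same bound.

Suppose next that $R-r>\ell$. By continuity, some $F''$ on the segment from $F$ to $F'$ has spectral radius $r+\ell$. Since $D(F,F'')\le\eta$, the case just proved yields $\ell\le200f(r,\eta)$.

In addition, $R>1+\alpha$ and $R-1\le2(R-r_+)$. Thus (10) implies $R^{1/\alpha}\le200r_+$, and so
$$R\le200^\alpha r_+\le(1+199\alpha)r_+.$$
Since $r_+-r\le\ell$ and $\alpha r_+\le\ell$, we conclude that $R-r\le200\ell\le200^2f(r,\eta)$.

*Step 5: the second claim.* Let $R\ge1$. We first show that
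$$1-r\le16\alpha.\tag{11}$$
Suppose not. Moving $F'$ along the segment towards $F$, we may assume for this argument that $|z|=1$. Take $m=\lceil3/(1-r)\rceil$, so that $r^m\le1/8$ and $2nm\le T/2$. By (6) and (7), $|b_j-z^j|\le\eta$ for $j\le T/2$. Hence $3/4\le|b_{im}|\le5/4$ for $i\le2n$.

For $|x|<8$,
$$\sum_{i\ge0}b_{im}x^i=v^*(I-xF^m)^{-1}v=\frac{P(x)}{\det(I-xF^m)},\qquad\deg P<n.$$
Multiplying by the denominator shows that each coefficient of $P$ has modulus at most $\frac54(9/8)^n$. On $|x|=4$, the denominator has modulus at least $2^{-n}$. Cauchy's estimate gives $|b_{2nm}|\le\frac5{12}(9/16)^n<3/4$. This contradiction proves (11).

If $R\le1+\alpha$, then (11) gives $\ell\le17\alpha\le17\ell(R)$, and the claim follows from (9) and (5). If $R>1+\alpha$, then (10) gives $R-r_+\le100f(R,\eta)$, while (11) gives $R-r\le17(R-r_+)$. ∎

**Theorem 1.** Consider Algorithm 1 with $T\ge n$ and $N\ge400h$. For every $A$ and $B$, with probability at least $1-\delta$,
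$$|\rho(A)-\rho(\hat A)|\le C\,f\big(\min\{\rho(A),\rho(\hat A)\},\eta_N\big).\tag{12}$$
On the same event, both for $r=\rho(A)$ and for $r=\rho(\hat A)$,
$$|\rho(A)-\rho(\hat A)|\le C\eta_N^{1/n}\times\begin{cases}T^{-1/(2n)},&r<1,\\[2pt](r-1+n/T)\,r^{1-(T+1)/n},&r\ge1.\end{cases}\tag{13}$$

*Proof.* By Lemmas 1 and 2, with probability at least $1-\delta$,
$$\max\{D(A,\hat A),D(\hat A,A)\}\le\tfrac54\eta_N\le\tfrac14.\tag{14}$$
If the two radii differ, apply Lemma 3 with $F$ the matrix of smaller radius. Its first claim gives (12).

A value $r\ge1$ in (13) is either the smaller or the larger radius, and the two claims of Lemma 3 cover these cases. If $r<1$, then the smaller radius lies in $[0,1)$, where $f(\cdot,\eta)\le2\eta^{1/n}\alpha^{1/(2n)}\le3\eta^{1/n}T^{-1/(2n)}$. ∎

With $r=\rho(A)$, (13) is a data-independent bound. With $r=\rho(\hat A)$, it is a data-dependent bound. Since $\eta_N\le4\sqrt{h/N}$, the latter can be evaluated with no prior knowledge of $A$, $B$ or $\sigma_w$.

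### B. Matching Lower Bounds

Lemma 3 is sharp at every radius, even for rank-one perturbations.

**Lemma 4.** Let $T\ge n$, $r\ge0$ and $0<\eta\le1$. There are real matrices $A_0$ and $A_1=A_0+ag^\top$, with $\|a\|=1$, such that
$$\rho(A_0)=r,\qquad\rho(A_1)=r+\tfrac1{24}f(r,\eta),\qquad D(A_0,A_1)\le\eta.$$
If $r\le2$, both matrices have norm at most $5$.

*Proof.* It suffices to obtain $\rho(A_1)\ge r+f(r,\eta)/24$, because $g$ can then be scaled down. Write $\ell=\ell(r)$, and note that $\|A_1-A_0\|\le D(A_0,A_1)$.

*Case $r\le1$.* Let $A_0=rI+(\ell/2)J$. Then $\|A_0\|\le1+\alpha-\ell/2\le2$, and
$$\|\Gamma(A_0)\|\le Te^{2n}\sum_{j\ge0}e^{-j\ell}\le3Te^{2n}/\ell.$$
Take $A_1=A_0+\theta e_ne_1^\top$ with $\theta=\eta e^{-n}\sqrt{\ell/(3T)}$, so that $D(A_0,A_1)\le\eta$. The characteristic polynomial of $A_1$ is $(\lambda-r)^n-\theta(\ell/2)^{n-1}$. Hence
$$\rho(A_1)-r=\frac{\ell}{2e}\Big(\frac{2\eta}{\sqrt{3T\ell}}\Big)^{1/n}\ge\frac{f(r,\eta)}{2e\,n^{1/(2n)}}\ge\frac{f(r,\eta)}7.$$

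*Case $r>1$.* Here we build the perturbation backwards in time. Let
$$\nu=\frac{\ell}{4r}\le\frac14,\qquad G=r^{-1}I+\nu J,\qquad A_0=G^{-1},\qquad H=\frac{e^n}{\nu}.$$
If $r\le2$, then $\|A_0\|\le r/(1-\ell/4)\le4$. For all $r>1$ we have $\|G\|\le1+\alpha-3\nu$, so $\|G^i\|\le e^{n-3\nu i}$ for $i\le T$. Since $1-e^{-3\nu}\ge\nu$,
$$\sum_{i<T}\|G^i\|\le H,\qquad\sum_{i<T}(i+1)\|G^i\|^2\le H^2.\tag{15}$$

Put $\tau=(T+1)/n$, $\kappa=\nu\eta^{1/n}r^{-\tau}/6$ and $\zeta=r^{-1}-\kappa$. Bernoulli's inequality gives $\ell\tau\le(r-1)\tau+2\le2r^\tau$, so $r\kappa\tau\le1/12$. Therefore $0<\zeta<1$ and $\zeta^\tau\ge\frac{11}{12}r^{-\tau}$. It follows that
$$\zeta^{T+1}(\nu/\kappa)^n\ge(11/2)^n/\eta\ge2e^n/\eta.\tag{16}$$

Define
$$v^\top=e_1^\top(G-\zeta I)^{-1}G^T=\zeta^Te_1^\top(\kappa I+\nu J)^{-1}+\sum_{i<T}\zeta^{T-1-i}e_1^\top G^i.$$
The last entry of $e_1^\top(\kappa I+\nu J)^{-1}$ has modulus $\nu^{n-1}\kappa^{-n}$. By (15) and (16),
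$$\|v\|\ge\frac{2H}{\zeta\eta}-H\ge\frac{H}{\zeta\eta}.$$

Take $a=v/\|v\|$ and $g^\top=e_1^\top G^{T-1}/(\zeta\|v\|)$. Multiplying $v^\top(G-\zeta I)=e_1^\top G^T$ on the right by $A_0/\zeta$ shows that $v^\top A_1=\zeta^{-1}v^\top$. Thus
$$\rho(A_1)-r\ge\zeta^{-1}-r\ge r^2\kappa=f(r,\eta)/24.$$
Finally, (15) gives
$$D(A_0,A_1)^2=\frac1{\zeta^2\|v\|^2}\sum_{j<T}(T-j)\|e_1^\top G^{T-1-j}\|^2\le\eta^2.\qquad∎$$

Call two state matrices *$\delta$-indistinguishable* if every test between them errs with probability greater than $\delta$ under at least one of them. The test may know $B$, $\sigma_u$ and $\sigma_w$. For $\delta\le1/8$, define
$$\underline\eta_N=\frac{\sigma_w}{s}\sqrt{\frac{\log(1/(4\delta))}{N}}.$$
We pass from Lemma 4 to a statistical bound by a change of measure, as is standard in system identification [10], [16].

**Theorem 2.** Fix any $B$. Let $T\ge n$, $\delta\le1/8$ and $N\ge\log(1/(4\delta))$. For every $r\ge0$, there are $\delta$-indistinguishable matrices with spectral radii $r$ and $r+f(r,\underline\eta_N)/24$. Under one of them, any estimator of the radius errs by at least $f(r,\underline\eta_N)/48$ with probability greater than $\delta$.

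If $r\le2$ and $\underline\eta_N$ is replaced by $\underline\eta_Ns/\bar s$, the two matrices can be chosen with norm at most $5$.

*Proof.* Take the pair of Lemma 4. After an orthogonal similarity, which preserves $D$, we may assume that $Wa=s^2a$. For $\theta>0$, let $L=aa^\top+\theta(I-aa^\top)$. Let $P_k$ be the law of the data when the state matrix is $L^{-1}A_kL$, for $k=0,1$. These two matrices differ by $ag^\top L$. The chain rule for the Kullback–Leibler divergence gives
$$\mathrm{KL}(P_0\|P_1)=\frac N{2\sigma_w^2}\sum_{j<T}(T-j)\|g^\top A_0^jLW^{1/2}\|^2\le\frac{N\eta^2\|LW^{1/2}\|^2}{2\sigma_w^2}.$$

As $\theta\to0$, $\|LW^{1/2}\|\to s$. For the first statement, choose $\eta=\underline\eta_N$ and $\theta$ small. For the bounded-norm statement, choose $\eta=\underline\eta_Ns/\bar s$ and $\theta=1$. In both cases $\mathrm{KL}<\log(1/(4\delta))$.

By the Bretagnolle–Huber inequality [17, Thm. 14.2], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}>2\delta$. Thresholding an estimator at the midpoint of the two radii produces a test, which proves the claim about estimators. ∎

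The upper and lower bounds differ by a factor $C(\eta_N/\underline\eta_N)^{1/n}\le C(n+p)^{1/(2n)}$. This is a universal constant whenever $p\le2^n$.

Let $\epsilon^\star(r)$ be the infimum of all $\epsilon$ such that some estimator is $\epsilon$-accurate with probability at least $1-\delta$ for every $A$ with $\rho(A)\ge r$. In particular, $\epsilon^\star(0)$ is the minimax error over all of $\mathbb R^{n\times n}$.

**Corollary 1.** Fix $B$. Let $p\le2^n$, $\delta\le1/8$ and $N\ge400h$, and set
$$\beta=\Big(\frac{\sigma_w^2\log(1/\delta)}{s^2N}\Big)^{1/(2n)}.$$
If $T\ge2n-1$, then
$$\epsilon^\star(0)\asymp\beta\,T^{-1/(2n)},\qquad\epsilon^\star(r)\asymp\beta\Big(r-1+\frac nT\Big)r^{1-(T+1)/n}\quad(r\ge1),$$
and Algorithm 1 attains all these rates simultaneously. If $T\le2n-2$, then $\epsilon^\star(r)=\infty$ for every $r$.

*Proof.* Both $\eta_N^{1/n}$ and $\underline\eta_N^{1/n}$ are of order $\beta$. Suppose that $\tau=(T+1)/n\ge2$. The lower bounds follow from Theorem 2.

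For $r\ge1$ we have $r/\ell(r)\le1/\alpha\le2(\tau-1)$. Hence, for $x\ge0$,
$$\frac{f(r(1+x),\eta)}{f(r,\eta)}\le\frac{1+2(\tau-1)x}{(1+x)^{\tau-1}}\le2.$$
The upper bounds now follow from (13). For $\epsilon^\star(0)$, we also use $f(1,\eta)=\alpha\eta^{1/n}\le2\eta^{1/n}T^{-1/(2n)}$.

If $T=2n-2\ge n$, then $f(r,\eta)\to\infty$ as $r\to\infty$, so Theorem 2 gives an infinite error. A shorter horizon only discards data. ∎

### C. Error Bounds for Short Trajectories

When $T<n$, the norm of $A$ enters the error even at bounded radius. Its exponent decreases linearly with the horizon.

**Theorem 3.** Let $T<n$ and $N\ge400h$. If $\|A\|\le M$ with $M\ge1$, then with probability at least $1-\delta$, Algorithm 1 satisfies
$$|\rho(A)-\rho(\hat A)|\le C\big(M^{1-T/n}+\rho(A)^{1-1/n}\big)\eta_N^{1/n}.$$
Conversely, let $\delta\le1/8$, $M\ge6$ and $0\le r\le2$. There are $\delta$-indistinguishable matrices of norm at most $M$, one with radius $r$ and the other with radius at least $r+\frac13M^{1-T/n}(\underline\eta_Ns/\bar s)^{1/n}$.

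*Proof.* Work on the event (14), and put $\eta=5\eta_N/4$. If the radii differ, name the two matrices $F,F'$ so that $r=\rho(F)<R=\rho(F')$. Both have norm at most $2M$. In the notation of Step 1 of Lemma 3,
$$|d_i|\le\eta(2M)^{\max\{0,\,i-T+1\}}.$$
We apply (8) with $m=1$ and $k=0$.

If $R\le2$, take $c=1$. By (7), $|b_j-z^j|\le2^n\eta(2M)^{n-T}$ for $j\le n$. Hence $(R-r)^n\le6^n\eta(2M)^{n-T}$.

If $R>2$, take $c=b_Tz^{-T}$. By (7), $|b_j-cz^j|$ is at most $2\eta/R$ for $j\le T$, and at most $n\eta(2M)^{j-T}$ for $T<j\le n$. In particular $|c|\ge3/4$, and
$$\tfrac34(R-r)^n\le2^n\eta\max\{2r_+^{n-1},\,n(2M)^{n-T}\}.$$
Taking $n$-th roots and using $r\le\rho(A)$ proves the upper bound.

For the converse, let $\eta=\underline\eta_Ns/\bar s$ and
$$A_0=rI+\frac M2J,\qquad A_1=A_0+\theta e_ne_1^\top,\qquad\theta=\frac{\eta}{TM^{T-1}}.$$
Both norms are at most $M$, and $D(A_0,A_1)\le\eta$. As in Theorem 2, the pair is $\delta$-indistinguishable. The radii differ by $(\theta(M/2)^{n-1})^{1/n}\ge\frac13M^{1-T/n}\eta^{1/n}$. ∎

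## IV. Optimal Finite-Sample Stabilizability Test for NCSs

Following [1], we say that a system has margin $\mu$ if $|1-q-\rho(A)^{-2}|\ge\mu$. The critical radius $(1-q)^{-1/2}$ exceeds one, so the exponential regime of Theorem 1 is the relevant one. We use a plug-in test, which requires no constants as input.

**Algorithm 2: Stabilizability test**

1. Compute $\rho(\hat A)$ by Algorithm 1, and set $\hat q=N_q^{-1}\sum_k\gamma_k$.
2. Accept (3) if $1-\hat q<\rho(\hat A)^{-2}$, and reject it otherwise.

**Theorem 4.** Let $T\ge n$ and $0<\mu\le\frac12\min\{q,1-q\}$.

(i) There is a universal constant $C_1$ with the following property. If $\delta_q\in(0,1)$, $N_q\ge2\mu^{-2}\log(2/\delta_q)$ and
$$N\ge h\max\Big\{400,\ \frac{\sigma_w^2}{s^2}\Big(\frac{C_1}{\mu}\Big)^{2n}(1-q+\mu)^T\Big\},\tag{17}$$
then Algorithm 2 is correct with probability at least $(1-\delta)(1-\delta_q)$ for every system with margin $\mu$.

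(ii) Let $\delta\le1/8$ and $N\ge\log(1/(4\delta))$. Suppose that some test, which may know $q$ and $B$, is correct with probability at least $1-\delta$ for every $A$ with margin $\mu$. Then
$$N\ge\log\Big(\frac1{4\delta}\Big)\frac{\sigma_w^2}{s^2}\Big(\frac{q(1-q)^{3/2}}{500\,\mu}\Big)^{2n}(1-q+\mu)^T.\tag{18}$$

*Proof.* Put $r_1=(1-q+\mu)^{-1/2}$ and $r_2=(1-q-\mu)^{-1/2}$, so that $1<r_1<r_2$. Margin $\mu$ means that $\rho(A)\le r_1$ or $\rho(A)\ge r_2$.

(i) Hoeffding's inequality gives $\Pr(|\hat q-q|>\mu/2)\le2e^{-N_q\mu^2/2}\le\delta_q$. Thus (14) and $|\hat q-q|\le\mu/2$ hold together with probability at least $(1-\delta)(1-\delta_q)$. Suppose that the answer is wrong on this event.

If $\rho(A)\le r_1$, set $(F,F')=(A,\hat A)$ and $r=r_1$. Otherwise, set $(F,F')=(\hat A,A)$ and $r=(1-q-\mu/2)^{-1/2}$. In both cases $r\ge r_1$ and $\rho(F)\le r$, while $R=\rho(F')$ satisfies $r^{-2}-R^{-2}\ge\mu/2$. Lemma 3 and $\ell(r)\le r$ give
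$$\frac\mu2\le\frac{2(R-r)}{r^3}\le C\big(\eta_Nr_1^{-T}\big)^{1/n}\le\frac{4C\mu}{C_1},$$
where the last step uses (17). This is a contradiction for $C_1>8C$.

(ii) Apply Theorem 2 with $r=r_1$. If $f(r_1,\underline\eta_N)/24\ge r_2-r_1$, both matrices would have margin $\mu$ and opposite answers, so the test would distinguish them. Hence
$$(r_1-1)\big(\underline\eta_Nr_1^{-T}\big)^{1/n}\le f(r_1,\underline\eta_N)<24(r_2-r_1).$$
We have $r_1-1\ge q/4$ and $r_2-r_1\le\mu r_2^3\le3\mu(1-q)^{-3/2}$. Substituting these bounds and solving for $N$ gives (18). ∎

Let $\mu\to0$ with the other parameters fixed. For a fixed horizon $T\ge n$, the optimal number of trajectories has order $\mu^{-2n}$. The inverse-square bound in [1, Cor. 2] assumes a tolerance larger than $2(1-1/n)\|A\|$, and (18) shows that it cannot extend to small margins when $n\ge2$.

For fixed $N\ge400h$, (17) and (18) identify the shortest sufficient horizon, including its leading constant:
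$$T=(1+o(1))\,\frac{2n\log(1/\mu)}{\log(1/(1-q))}.$$

## V. Examples

We compare the bounds in closed form. Take $\sigma_u=\sigma_w$, a fixed $\delta$, and
$$A=\begin{bmatrix}1.2&M\\0&\lambda\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad M\ge0,\quad 0\le\lambda\le1.$$
The example of [1] has $M=0.1$ and $\lambda=1$. Since $e_2^\top A=\lambda e_2^\top$, the Gramian $\Sigma=\sum_{t=0}^TA^tW(A^t)^\top$ used there satisfies $\lambda_{\min}(\Sigma)\le2\sigma_w^2\sum_{t=0}^T\lambda^{2t}$.

For $\lambda=1$, the bound (1) is therefore at least of order $\sqrt{1+M}\,(NT)^{-1/4}$. For $\lambda=1/2$, it is at least of order $\sqrt{1+M}\,N^{-1/4}$, however long the trajectories are. For $T\ge2$ and $N\ge400h$, Theorem 1 gives order
$$N^{-1/4}\,1.2^{-T/2},$$
uniformly in $M$ and $\lambda$.

## VI. Conclusion

We determined, up to universal constants, how accurately the spectral radius can be estimated from multiple noisy trajectories, and showed that least squares is optimal at every radius. The same analysis gives the trade-off between the number and the length of trajectories in the stabilizability test.

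The constants are large and were not optimized. The rates are worst-case over matrices of a given radius, so a particular matrix may be easier to estimate. As in [1], $N$ must be at least of order $n+p+\log(1/\delta)$, and our upper bounds do not cover fewer trajectories.
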